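\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\wt}{\widetilde}

\title{A short proof of coverage for the differentially private relative risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative risk is a standard way to compare two groups, and it must often be computed from counts that were noised for differential privacy. The main theorem of Shoham and Ligett~\cite{SL25} says that the plug-in confidence interval remains asymptotically valid in this setting. Its proof passes through a normal approximation to the ratio of two Gaussians. We give a direct proof from one identity, one inequality and the univariate central limit theorem. It uses neither ratio distributions nor the delta method, and it allows unbalanced groups, rare events, and biased or data-dependent noise. The identity also settles how fast the noise may grow. The theorem holds when the noise variance is fixed or sublinear in the group sizes. Under linear growth, which its wording appears to permit, it can fail, and we determine exactly when it does for noise independent of the data.
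\end{abstract}

\section{Introduction}

Under differential privacy (DP)~\cite{DMNS06}, a table of counts is usually published with random noise added to each entry. An analyst who wants to compare the event rates of two groups can insert the noisy counts into a classical confidence interval (CI) for the relative risk. The main theorem of Shoham and Ligett~\cite[Theorem 4.2]{SL25} asserts that the coverage of this interval tends to its nominal level, whatever the shape of the noise distribution.

The apparent obstacle to proving this is that a ratio of noisy counts has an awkward distribution, often without a mean. That distribution is not needed, however. Up to a factor that tends to one, the studentized ratio \emph{equals} a linear function $a\wt X-b\wt Y$ of the two noisy counts. The same function of the true counts has variance one, which forces $a$ and $b$ to be small. This single bound does two jobs. No individual has much influence, so the central limit theorem (CLT) applies. The noise is multiplied by $a$ and $b$, so it vanishes. Section~\ref{sec:CI} gives the complete argument.

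One point in the original statement needs care. It takes a noise variance $\Sigma\in\mathbb{R}^+$ with $\Sigma=O(n_x)$ and $\Sigma=O(n_y)$, where $n_x,n_y$ are the group sizes. If $\Sigma$ is a fixed number, as it is for any fixed privacy budget, the statement is contained in our Theorem~\ref{thm:main}. The same is true whenever $\Sigma=o(\min(n_x,n_y))$. If $\Sigma$ may grow linearly, the statement is false: in Section~\ref{subsec:sharp} we exhibit a nominal $95\%$ interval whose coverage tends to about $67\%$. There we also give a necessary and sufficient condition for validity in the whole range $\Sigma=O(\min(n_x,n_y))$, for noise independent of the data. The companion theorem for Gaussian noise~\cite[Theorem 4.5]{SL25} is correct under either reading, and follows from the same identity.

\subsection{Related work}

Without noise, the interval we study goes back to Noether~\cite{Noether57}; see Katz et al.~\cite{Katz78} for its log-scale relative. Trading a ratio for a linear combination of its numerator and denominator is the classical idea of Geary~\cite{Geary30} and Fieller~\cite{Fieller54}, and is also the usual treatment of ratio estimators in survey sampling~\cite{Cochran77}. We borrow this idea, and all our probabilistic tools are textbook ones. The contribution is the short route that they give to the private theorem and to its exact range of validity.

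The distinction between sublinear and linear noise variance is familiar in private inference. Kifer and Rogers~\cite{KR16} treat the two as separate asymptotic regimes, and the same threshold appears for exponential families in Asiaee and Pal~\cite{AP26}. Lin et al.~\cite{Lin24} assume sublinear variance in their coverage theorems, as do Shoham and Ligett~\cite{SL26} in their later discussion of Laplace noise.

The closest works are~\cite{SL25} and its sequel~\cite{SL26}. The proof in~\cite{SL25}, adapted from~\cite{Lin24}, approximates each proportion by a Gaussian and passes to the ratio of these Gaussians. It then invokes a theorem of D\'iaz-Franc\'es and Rubio~\cite{DR13} to approximate that ratio by a single Gaussian, and compares distribution functions at random endpoints. The sequel treats log-scale intervals by the delta method, assuming $n_x/(n_x+n_y)\to\lambda\in(0,1)$, and refers back to~\cite{SL25} for the interval on the original scale.

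The delta method~\cite[Chapter 3]{vdV98} also applies on the original scale, and is the shortest alternative that we know. It requires a joint limit law for the two proportions at a common rate, and a first-order expansion of the ratio with a negligible remainder. A further argument is needed when $n_x/n_y$ has no limit or the event probabilities drift; see Derumigny et al.~\cite{DGG19} for drifting denominators. The proof below has none of these steps.

\section{Preliminaries}

\subsection{Noisy counts and the relative risk}

Let $X\sim \mathrm{Bin}(n_x,p_x)$ and $Y\sim \mathrm{Bin}(n_y,p_y)$ be independent, with $p_x,p_y\in(0,1)$. The relative risk is $p\coloneqq p_x/p_y$. The analyst knows $n_x,n_y$ and observes
\begin{equation}\label{eq:model}
 \wt X=X+L_x,\qquad \wt Y=Y+L_y,\qquad\text{where }\ \E[L_x^2]\le\Sigma,\quad \E[L_y^2]\le\Sigma .
\end{equation}
Unless we say so, nothing else is assumed about the noise. Write $\wt p_x\coloneqq\wt X/n_x$, $\wt p_y\coloneqq\wt Y/n_y$ and $\wt p\coloneqq\wt p_x/\wt p_y$, and set
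\[
 v\coloneqq\frac{1-p_x}{n_xp_x}+\frac{1-p_y}{n_yp_y},\qquad
 \wt v\coloneqq\frac{1-\wt p_x}{n_x\wt p_x}+\frac{1-\wt p_y}{n_y\wt p_y}
 =\frac1{\wt X}-\frac1{n_x}+\frac1{\wt Y}-\frac1{n_y}.
\]
Fix $0<\alpha<1$ and let $z\coloneqq\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. The interval of~\cite{SL25} is $(\wt p\pm z\wt V)$ with $\wt V\coloneqq\wt p\sqrt{\wt v}$. On the event $\mathcal G\coloneqq\{0<\wt p_x<1,\ 0<\wt p_y<1\}$ it is well defined and $\wt V>0$. We will see that $\prob(\mathcal G)\to1$, so any convention may be used outside $\mathcal G$.

Limits are taken along an arbitrary sequence of instances of~\eqref{eq:model} in which
\[
 k\coloneqq\min\big(\var(X),\var(Y)\big)\to\infty .
\]
For fixed $p_x,p_y$, which is the setting of~\cite{SL25}, we have $k=\Theta(\min(n_x,n_y))$. In that setting, $k\to\infty$ just says that both group sizes tend to infinity.

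\begin{definition}[Valid CI]
An interval is \emph{valid} if the probability that it contains $p$, over both the sample and the noise, tends to $1-\alpha$.
\end{definition}

\subsection{Differential privacy}

\begin{definition}[Differential privacy]
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\prob(\mathcal M(D)\in E)\le e^\varepsilon\,\prob(\mathcal M(D')\in E)+\delta$ for every measurable $E$ and all datasets $D,D'$ that differ in one record.
\end{definition}

Adding independent Laplace noise of scale $2/\varepsilon$ to each of two counts is $(\varepsilon,0)$-DP. For $\varepsilon>0$ and $0<\delta<1$, adding independent Gaussian noise of a suitable variance, depending only on $\varepsilon$ and $\delta$, is $(\varepsilon,\delta)$-DP. Anything computed from the noisy counts inherits these guarantees~\cite{DR14,BW18}. We use these facts only in Corollary~\ref{cor:DP}.

\subsection{Tools from probability}

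The main proof uses Markov's inequality, Slutsky's theorem and the CLT. Slutsky's theorem~\cite[Lemma 2.8]{vdV98} says that if $S\dto S_\infty$, $R\pto0$ and $W\pto1$, then $W(S+R)\dto S_\infty$, with no independence required. We use the CLT in the following standard form, whose short proof is recalled in Appendix~\ref{app:clt}.

\begin{lemma}[CLT for small summands]\label{lem:clt}
Let $S$ be a finite sum of independent zero-mean random variables, each at most $\eta$ in absolute value, with $\var(S)=1$. Then for all real $t$,
\[
 \big|\E[e^{itS}]-e^{-t^2/2}\big|\le |t|^3\eta/6+t^4\eta^2/8 .
\]
In particular, $S\dto\N(0,1)$ along any sequence of such sums with $\eta\to0$.
\end{lemma}

\section{Consistency and coverage for the noisy relative risk}\label{sec:CI}

We first check that the noisy proportions have small relative error.

\begin{claim}[Relative consistency]\label{clm:cons}
If $k\to\infty$ and $\Sigma=o(k^2)$, then $\wt p_x/p_x\pto1$ and $(1-\wt p_x)/(1-p_x)\pto1$, and likewise for $y$. In particular, $\prob(\mathcal G)\to1$.
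\end{claim}

\begin{proof}
Both ratios differ from $1$ by at most $|\wt X-n_xp_x|/\var(X)$. This has expectation at most $(\sqrt{\var(X)}+\sqrt\Sigma)/\var(X)\le 1/\sqrt k+\sqrt\Sigma/k\to0$. Apply Markov's inequality.
\end{proof}

\subsection{Coverage of the plug-in interval}

\begin{theorem}[Validity of the plug-in CI]\label{thm:main}
Let $\wt X,\wt Y$ be as in~\eqref{eq:model}. If $k\to\infty$ and $\Sigma=o(k)$, then
\[
 \prob\Big(p\in\big(\wt p\pm z\wt V\big)\Big)\to1-\alpha .
\]
In particular, this holds when $p_x,p_y$ are fixed, $n_x,n_y\to\infty$ at arbitrary rates, and $\Sigma$ is fixed or, more generally, $o(\min(n_x,n_y))$.
\end{theorem}

A fixed privacy budget gives a fixed $\Sigma$, so the two usual mechanisms are covered.

\begin{corollary}[Laplace and Gaussian mechanisms]\label{cor:DP}
For fixed privacy parameters, the plug-in CI is valid and $(\varepsilon,0)$-DP under the Laplace mechanism, and valid and $(\varepsilon,\delta)$-DP under the Gaussian mechanism.
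\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a\coloneqq1/(n_xp_x\sqrt v)$ and $b\coloneqq1/(n_yp_y\sqrt v)$. These weights give $aX-bY$ mean $0$ and variance $a^2\var(X)+b^2\var(Y)=1$. Hence
\begin{equation}\label{eq:weights}
 a,b\le 1/\sqrt k .
\end{equation}
On $\mathcal G$ we have $1-p/\wt p=(p_x/\wt p_x)(\wt p_x/p_x-\wt p_y/p_y)$, and the last factor equals $\sqrt v\,(a\wt X-b\wt Y)$. Dividing by $\sqrt{\wt v}$ gives
\begin{equation}\label{eq:identity}
 \frac{\wt p-p}{\wt V}
 =\underbrace{\frac{p_x}{\wt p_x}\sqrt{\frac{v}{\wt v}}}_{W}\,
 \Big(\underbrace{aX-bY}_{S}+\underbrace{aL_x-bL_y}_{R}\Big).
\end{equation}
By~\eqref{eq:weights}, $S$ is a sum of independent centered terms, one per individual, each at most $1/\sqrt k$ in absolute value. So $S\dto\N(0,1)$ by the CLT. By~\eqref{eq:weights} again, $\E|R|\le2\sqrt{\Sigma/k}\to0$, so $R\pto0$. By Claim~\ref{clm:cons}, each term of $\wt v$ divided by the matching term of $v$ tends to $1$ in probability. Since $\wt v/v$ lies between these two quotients, $W\pto1$.

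By Slutsky's theorem, $\prob(|W(S+R)|<z)\to1-\alpha$. On $\mathcal G$, whose probability tends to $1$, this is exactly the event that the interval contains $p$.
\end{proof}

\paragraph{Accounting for Gaussian noise}
The hypothesis $\Sigma=o(k)$ was needed only to discard $R$; everything else holds for $\Sigma=o(k^2)$. If the noise is Gaussian and independent of the data, we can keep $R$ and normalize $S+R$ by its standard deviation. This yields the wider interval of~\cite{SL25}.

\begin{theorem}[Validity of the variance-corrected CI]\label{thm:gauss}
Let $L_x\sim\N(0,\sigma_x^2)$ and $L_y\sim\N(0,\sigma_y^2)$ be independent of each other and of $(X,Y)$. Define
\[
 \wt V_c\coloneqq\wt p\sqrt{\wt v_c},\qquad
 \wt v_c\coloneqq\wt v+\sigma_x^2/\wt X^2+\sigma_y^2/\wt Y^2 .
\]
If $k\to\infty$ and $\sigma_x^2,\sigma_y^2=o(k^2)$, then $\prob\big(p\in(\wt p\pm z\wt V_c)\big)\to1-\alpha$.
\end{theorem}

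The proof is in Appendix~\ref{app:gauss}. This statement contains~\cite[Theorem 4.5]{SL25}, including the case of linear variance. It also gives~\cite[Theorem 4]{SL26} without the assumption of comparable group sizes. (The counts there are clipped to $[1,n_x-1]$ and $[1,n_y-1]$, which by Claim~\ref{clm:cons} changes them with vanishing probability.)

\subsection{The noise can be ignored exactly when its linear term vanishes}\label{subsec:sharp}

We return to the uncorrected interval and let $\Sigma$ grow as fast as the wording of~\cite[Theorem 4.2]{SL25} allows. As in the proof given there, we now take the noise to be independent of the data. Recall that $R=aL_x-bL_y$.

\begin{claim}[Exact range of validity]\label{clm:sharp}
Fix $p_x,p_y$, and let $m\coloneqq\min(n_x,n_y)\to\infty$. Suppose that $\Sigma=O(m)$ and that $(L_x,L_y)$ is independent of $(X,Y)$.
\begin{enumerate}
 \item[(i)] If $R\dto R_\infty$, the coverage of $(\wt p\pm z\wt V)$ tends to $\prob(|Z+R_\infty|<z)$, where $Z\sim\N(0,1)$ is independent of $R_\infty$.
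 \item[(ii)] The interval is valid if and only if $R\pto0$.
 \item[(iii)] If $L_x,L_y$ are i.i.d.\ zero-mean Laplace or Gaussian variables of variance $\Sigma$, the interval is valid if and only if $\Sigma=o(m)$.
\end{enumerate}
\end{claim}

The proof is in Appendix~\ref{app:sharp}. Part (i) is read off from~\eqref{eq:identity}. The rest follows because every nonzero shift of a standard Gaussian lowers its mass in $(-z,z)$.

For a concrete failure, take $n_x=n_y=m$ and $p_x=p_y=1/2$, with independent Gaussian noise of variance $\Sigma=3m/4$. Then $\Sigma=O(n_x)$ and $\Sigma=O(n_y)$, while $a=b=\sqrt{2/m}$ and $R\sim\N(0,3)$. By part (i), the coverage tends to $2\Phi(z/2)-1$, which is about $0.673$ for $\alpha=0.05$.

The step in~\cite{SL25} that does not survive linear growth is the inference from $L_x/n_x\pto0$ that the noisy and noiseless proportions have the same normal approximation. The sampling error of a proportion has order $1/\sqrt{n_x}$, so this inference needs $L_x/\sqrt{n_x}\pto0$. That condition holds at any fixed privacy budget, so the two corollaries drawn in~\cite{SL25} are unaffected.

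\appendix

\section{Deferred proofs}

\subsection{Lemma~\ref{lem:clt}}\label{app:clt}

This is the usual characteristic function argument; see~\cite[Section 27]{Bil95}.

\begin{proof}
Write $S=\sum_j\xi_j$ and $s_j^2=\var(\xi_j)\le\eta^2$. Then $\E[e^{it\xi_j}]$ differs from $1-t^2s_j^2/2$ by at most $|t|^3\E|\xi_j|^3/6\le|t|^3\eta s_j^2/6$. The number $e^{-t^2s_j^2/2}$ differs from the same quantity by at most $t^4s_j^4/8\le t^4\eta^2s_j^2/8$. For complex numbers of modulus at most one, $|\prod_j c_j-\prod_j d_j|\le\sum_j|c_j-d_j|$. Since $\sum_js_j^2=1$, the bound follows. L\'evy's continuity theorem gives the convergence.
\end{proof}

\subsection{Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}
Keep $a,b,S,R$ from the proof of Theorem~\ref{thm:main}. Now $R\sim\N(0,r^2)$ is independent of $S$, with $r^2=a^2\sigma_x^2+b^2\sigma_y^2$. Let
\[
 v_c\coloneqq v+\frac{\sigma_x^2}{(n_xp_x)^2}+\frac{\sigma_y^2}{(n_yp_y)^2}=v(1+r^2).
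\]
Multiplying~\eqref{eq:identity} by $\sqrt{\wt v/\wt v_c}$ gives, on $\mathcal G$,
\[
 \frac{\wt p-p}{\wt V_c}=\frac{p_x}{\wt p_x}\sqrt{\frac{v_c}{\wt v_c}}\cdot T,
 \qquad T\coloneqq\frac{S+R}{\sqrt{1+r^2}} .
\]
Claim~\ref{clm:cons} applies with $\Sigma=\max(\sigma_x^2,\sigma_y^2)$. It shows that $\prob(\mathcal G)\to1$, and that each term of $\wt v_c$ is the matching nonnegative term of $v_c$ times a factor tending to $1$ in probability. Hence the factor in front of $T$ tends to $1$ in probability.

Fix $t$ and put $u=t/\sqrt{1+r^2}$, so that $|u|\le|t|$ and $t^2=u^2+r^2u^2$. By independence and Lemma~\ref{lem:clt} with $\eta=1/\sqrt k$,
\[
 \big|\E[e^{itT}]-e^{-t^2/2}\big|
 =e^{-r^2u^2/2}\,\big|\E[e^{iuS}]-e^{-u^2/2}\big|
 \le\frac{|t|^3}{6\sqrt k}+\frac{t^4}{8k}\to0 .
\]
So $T\dto\N(0,1)$, and Slutsky's theorem gives the stated coverage.
\end{proof}

\subsection{Claim~\ref{clm:sharp}}\label{app:sharp}

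\begin{proof}
Here $k=\Theta(m)$, so $\Sigma=o(k^2)$. As in the proof of Theorem~\ref{thm:main}, we have $\prob(\mathcal G)\to1$, $W\pto1$ and $S\dto\N(0,1)$, while $\E|R|\le2\sqrt{\Sigma/k}=O(1)$.

(i) Since $S$ and $R$ are independent, $S+R\dto Z+R_\infty$. This limit has no atoms, so~\eqref{eq:identity} and Slutsky's theorem give the limiting coverage.

(ii) If $R\pto0$, apply (i). Otherwise there are $c>0$ and a subsequence along which $\prob(|R|\ge c)\ge c$. The laws of $R$ are tight because $\E|R|$ is bounded. By Helly's selection theorem, $R\dto R_\infty$ along a further subsequence, and then $\prob(|R_\infty|\ge c)\ge c$.

Let $\psi(s)\coloneqq\prob(|Z+s|<z)$ and let $\varphi=\Phi'$. The function $\psi$ is even, and $\psi'(s)=\varphi(z+s)-\varphi(z-s)<0$ for $s>0$. Thus $\psi(s)<\psi(0)=1-\alpha$ for all $s\ne0$. By (i), the coverage along the subsequence tends to $\E[\psi(R_\infty)]<1-\alpha$, so the interval is not valid.

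(iii) Sufficiency is Theorem~\ref{thm:main}. Conversely, validity gives $R\pto0$ by (ii), and hence $\E[e^{iR}]\to1$. In the Gaussian and Laplace cases respectively,
\[
 \E[e^{iR}]=e^{-\Sigma(a^2+b^2)/2}
 \qquad\text{and}\qquad
 \E[e^{iR}]=\frac{1}{(1+\Sigma a^2/2)(1+\Sigma b^2/2)} .
\]
In both cases it follows that $\Sigma(a^2+b^2)\to0$. With $C=1/p_x+1/p_y$ we have $v\le C/m$, and so $a^2+b^2\ge1/(m^2v)\ge1/(Cm)$. Therefore $\Sigma=o(m)$.
\end{proof}

\end{document}
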